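# Pricing under the Cross-Nested Logit Model with No-Purchase Options inside the Nests: The Exact Boundary of Tractability and Tight Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-product pricing under the cross-nested logit model of Le and Mai (2023), in which a customer may leave without buying from any nest. Suppose that the products share a price coefficient, profit is measured in utility units, and all dissimilarity parameters are at least $\sigma$. We show that the complexity of the problem changes exactly at the profit level

$$z^*(\sigma)=\frac{2\sigma}{1-\sqrt{\sigma(2-\sigma)}}-1 .$$

Every attainable target up to $z^*(\sigma)$ can be reached, to any accuracy, in polynomial time for any number of nests, because an explicit change of variables makes the problem convex. For every larger positive target, deciding attainability is NP-hard, even approximately. We also determine the best approximation ratio to leading order. A constant markup earns a fraction $1/(1+\ln(1/\sigma))$ of the optimum, and for small $\sigma$ it is NP-hard to earn $(1+\epsilon)/\ln(1/\sigma)$. A logarithmic guarantee also holds with product-specific price coefficients and for joint assortment and price optimization under matroid or knapsack constraints.

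**Key words:** cross-nested logit, price optimization, hidden convexity, hardness of approximation.

## 1. Introduction

A seller of substitutable products must decide what to offer and what to charge. Both decisions depend on where demand goes when a product is withdrawn or becomes more expensive. It may move to a similar product, move to a dissimilar one, or be lost.

The cross-nested logit (CNL) model describes these movements with overlapping groups of alternatives, called nests. Le and Mai (2023) brought it into assortment and price optimization. In their formulation each nest has its own no-purchase weight, so leaving can be a closer substitute for some products than for others. They asked how near-optimal decisions can be computed, and answered with mixed-integer programs. Pham and Mai (2026a) did the same for continuous prices. Neither method has a polynomial running-time bound for an arbitrary number of nests.

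For pricing, the position of the no-purchase option matters. If it lies outside the product nests and the products share a price coefficient, a constant markup is optimal (Zhang et al. 2018). This fails once the option is inside the nests. To our knowledge, it was not known when the resulting problem can be solved in polynomial time, or how well it can be approximated. This paper addresses both questions.

### 1.1. Our Contributions

**A convex reformulation below an explicit boundary.** For each profit target $z\le z^*(\sigma)$, we give a change of variables that makes the contribution of every nest concave (Theorem 2). It does not depend on the nest structure or the weights. Consequently, any stationary price vector with profit at most $z^*(\sigma)$ is globally optimal (Theorem 3), and such an optimum can be computed in polynomial time (Theorem 4). For $\sigma=1/2$, this covers every stationary point at which at least 13.4% of customers buy nothing.

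**Hardness immediately above the boundary.** For every $\sigma<1$ and every positive target above $z^*(\sigma)$, the problem is NP-hard with a constant gap, even if each nest has at most two alternatives (Theorem 1). The boundary is therefore exact for all algorithms, unless P = NP. For $\sigma\le1/5$, every positive target is hard.

**The best approximation ratio.** Let $\kappa$ be the ratio of the largest to the smallest price coefficient. For joint assortment and price optimization under a matroid or a fixed number of knapsack constraints, we obtain the ratio $(1-1/e-\epsilon)/(1+\ln(\kappa/\sigma))$, whatever the numbers of products and nests (Theorem 5). Without constraints, the factor $1-1/e$ disappears. For $\kappa=1$ and $\sigma\to0$, the unconstrained ratio is optimal, including its leading constant (Theorem 6).

### 1.2. Literature Review

Logit profit is not concave in prices (Hanson and Martin 1996). Tractable cases are known for the nested logit model (Li and Huh 2011, Gallego and Wang 2014), the paired combinatorial logit model (Li and Webster 2017), and generalized extreme value models with one price coefficient (Zhang et al. 2018). In the standard forms of these models, the no-purchase option is separate from the products. Pham and Mai (2026b) treat nested logit pricing with price constraints, with a complexity bound that is exponential in the number of nests.

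On the negative side, Davis et al. (2014) show that nest-level no-purchase options make nested logit assortment optimization NP-hard. Le and Mai (2023) prove NP-hardness of CNL assortment optimization, and Zhu et al. (2026) prove it for discrete prices under mixed logit. In these results the decisions are discrete. Ours are continuous and unconstrained.

We use several known ideas. The profit-target formulation is due to Dinkelbach (1967). Our first reduction uses the notion of expressibility from valued constraint satisfaction (Cohen et al. 2006). The comparison with a single markup is the integration argument of Gallego and Berbeglia (2024). Briest (2008) and Chalermsook et al. (2013) prove strong hardness results for deterministic unit-demand customers with geometrically spaced budgets, and our second reduction also uses such budgets. It pads a two-prover game with dummy coordinates, in the spirit of Feige and Kilian (2000).

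### 1.3. Organization

Section 2 gives the model and states the hardness boundary. Section 3 derives the convex reformulation, and Section 4 solves it. Section 5 treats joint assortment and price optimization and the optimal approximation ratio. Section 6 concludes. The two reductions and the extension to unequal dissimilarity parameters are in the appendices.

**Notation:** Vectors are bold, and $[m]=\{1,\dots,m\}$. In statements about running time, $\sigma$ is a fixed rational number and the other data are rational inputs.

## 2. Price Optimization under the CNL Model

### 2.1. Problem Formulation and NP-hardness

There are $m$ products and $N$ nests. Let $p_i\ge0$ be the markup of product $i$, that is, its price minus its cost. The markup lowers the product's utility by $p_i/b_i$. We choose the unit of money so that $b_i\in[1,\kappa]$. Except in Section 2.2 and Theorem 5, **all $b_i$ equal 1**.

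Fix $\sigma\in(0,1)$. Nest $n$ has a dissimilarity parameter $\sigma_n\in[\sigma,1]$, a no-purchase weight $v_{0n}\ge0$, and product weights $\alpha_{in}\ge0$. The product weights absorb memberships, qualities and costs. Every product has positive weight in some nest, and some $v_{0n}$ is positive. Define

$$W_n=v_{0n}+\sum_i\alpha_{in}e^{-p_i/(\sigma_nb_i)},\qquad \pi_{in}=\frac{\alpha_{in}e^{-p_i/(\sigma_nb_i)}}{W_n},$$

$$M_n=\sum_i\pi_{in}p_i,\qquad G(\mathbf p)=\sum_nW_n^{\sigma_n}.$$

A customer selects nest $n$ with probability $W_n^{\sigma_n}/G$, and then buys product $i$ with probability $\pi_{in}$. For equal $\sigma_n$, this is the model of Le and Mai (2023) with exponential price response. For unequal $\sigma_n$, we use the random-utility scaling, as do Pham and Mai (2026a). The pricing problem is

$$F^*=\max_{\mathbf p\ge0}\left\{F(\mathbf p)=\frac{\sum_nW_n^{\sigma_n}M_n}{G(\mathbf p)}\right\}.\tag{Price}$$

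Throughout, we write

$$s=1-\sigma,\qquad k=\sqrt{\frac{2-\sigma}{\sigma}},\qquad\text{so that}\qquad 1+z^*(\sigma)=\frac4{(k-1)^2}.\tag{1}$$

**Theorem 1.** *For every $\sigma\in(0,1)$ and every $z>\max\{0,z^*(\sigma)\}$, there is an $\epsilon>0$ such that it is NP-hard to distinguish $F^*\ge z+\epsilon$ from $F^*\le z-\epsilon$. This holds even if all $\sigma_n=\sigma$ and each nest has at most two alternatives, counting the no-purchase option.*

The proof is in Appendix A.1. In particular, (Price) has no polynomial-time approximation scheme for any $\sigma<1$, unless P = NP.

### 2.2. Optimality Conditions

For a profit target $z\ge0$, let

$$\Phi_z(\mathbf p)=\sum_nW_n^{\sigma_n}(M_n-z)=G(\mathbf p)\,(F(\mathbf p)-z).$$

The target is met exactly when $\Phi_z(\mathbf p)\ge0$. Differentiation gives

$$\frac{\partial\Phi_z}{\partial p_i}=\sum_n\frac{W_n^{\sigma_n}\pi_{in}}{\sigma_nb_i}\Big(\sigma_n(b_i+z)+(1-\sigma_n)M_n-p_i\Big).\tag{2}$$

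This shows why constant markups fail even when all $b_i=1$. A nest containing only product $i$ pulls its markup toward $1+z$. A nest dominated by the no-purchase option pulls it toward $\sigma_n(1+z)$.

**Lemma 1.** *The function $\Phi_z$ attains its maximum over $\mathbf p\ge0$ at a stationary point. Every stationary point $\mathbf p\ge0$ lies in $[\sigma(1+z),\kappa+z]^m$. Problem (Price) has an optimal solution in this box with $z=F^*$.*

*Proof.* The derivative (2) is positive if $p_i<\sigma(1+z)$. It is negative if $p_i$ is the largest coordinate and exceeds $\kappa+z$. This locates the stationary points. It also shows that, for every $C>\kappa+z$, any maximizer over $[0,C]^m$ lies in the stated box. Such a maximizer is interior and hence stationary.

On $\mathbf p\ge0$, the numerator of $F$ is bounded and $G$ lies between two positive constants. Thus $z=\sup F$ is finite and $\sup\Phi_z=0$. A maximizer of $\Phi_z$ then solves (Price). ∎

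## 3. Convex Reformulation

Fix a target $0\le z\le z^*(\sigma)$, and put $Z=1+z$. By Lemma 1, we may restrict markups to $[0,Z]$. Define new variables by

$$u_i=\frac{Z-p_i}{s},\qquad \xi_i=\xi(u_i)=\int_0^{u_i}ue^{\omega u}\,du,\qquad \omega=\frac s\sigma-(k-1)^2.\tag{3}$$

This maps $[0,Z]^m$ bijectively onto a box. We will show that each nest's contribution to $\Phi_z$ is concave in $\boldsymbol\xi$.

### 3.1. An Inequality for One Nest

The following lemma bounds the interaction between the products of a nest by a diagonal quadratic form.

**Lemma 2.** *Let $\pi_i\ge0$, $u_i>0$ and $t>0$ satisfy $s\sum_i\pi_iu_i\le t\le4/(k-1)^2$. Put $h_i=1+(k^2-1)u_i-k^2t$. For every real vector $\mathbf y$, with $Y=\sum_i\pi_iy_i$,*

$$Y\sum_i\pi_ih_iy_i\le\sum_i\pi_iy_i^2\,\frac{t-(k-1)^2u_i(t-u_i)}{su_i}.$$

*Proof.* Let $\gamma=1+kt$. Using $\sum_i\pi_isu_i/t\le1$ and then completing the square in $Y$, we get

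$$Y\sum_i\pi_ih_iy_i\le\sum_i\pi_i\left((\gamma+h_i)y_iY-\frac{\gamma su_i}{t}Y^2\right)\le\sum_i\frac{\pi_iy_i^2}{su_i}\cdot\frac{t(\gamma+h_i)^2}{4\gamma}.$$

We have $h_i-\gamma=(k+1)e_i$, where $e_i=(k-1)u_i-kt$. The hypothesis $t(k-1)^2\le4$ is equivalent to $t(k+1)^2\le4\gamma$. Hence

$$\frac{t(\gamma+h_i)^2}{4\gamma}=th_i+\frac{t(k+1)^2}{4\gamma}e_i^2\le th_i+e_i^2=t-(k-1)^2u_i(t-u_i).\qquad∎$$

### 3.2. Concavity

**Theorem 2.** *If $0\le z\le z^*(\sigma)$, then $\Phi_z$ is concave in $\boldsymbol\xi$ on the image of $[0,Z]^m$.*

*Proof.* It suffices to treat one term $\varphi=W^{\sigma}(M-z)$ with dissimilarity $\sigma$. Appendix B shows that a term with larger dissimilarity is a nonnegative mixture of such terms. By continuity, we may assume that all $u_i>0$.

Let $\pi_0=v_0/W$ and $t=Z-M$. Then $t=\pi_0Z+s\sum_i\pi_iu_i$ and $t\le Z\le4/(k-1)^2$, so Lemma 2 applies.

Along the line $\mathbf p-\tau\sigma\mathbf y$, the term equals $W^\sigma A(\tau)B(\tau)^{-s}$, where $W$ and the shares are evaluated at $\mathbf p$, and

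$$A(\tau)=\sum_i\pi_ie^{\tau y_i}(p_i-z-\tau\sigma y_i)-z\pi_0,\qquad B(\tau)=\pi_0+\sum_i\pi_ie^{\tau y_i}.$$

At $\tau=0$ we have $A=1-t$, $B=1$, and

$$A'=s\sum_i\pi_i(1-u_i)y_i,\qquad A''=\sum_i\pi_i\big(s(1-u_i)-\sigma\big)y_i^2,$$

$$(B^{-s})'=-sY,\qquad (B^{-s})''=s(1+s)Y^2-s\sum_i\pi_iy_i^2.$$

Since $k^2=(1+s)/\sigma$, the product rule gives

$$\frac{\varphi'}{W^\sigma}=s\sum_i\pi_i(t-u_i)y_i,\qquad \frac{\varphi''}{W^\sigma}=\sum_i\pi_i\big(s(t-u_i)-\sigma\big)y_i^2+\sigma sY\sum_i\pi_ih_iy_i.\tag{4}$$

Applying Lemma 2 to the last term yields

$$\frac{\varphi''}{W^\sigma}\le\sigma\sum_i\pi_i(t-u_i)\left(\frac1{u_i}+\omega\right)y_i^2.$$

On this line, $\mathbf u$ has velocity $\dot{\mathbf u}=(\sigma/s)\mathbf y$. By (4), $\partial\varphi/\partial u_i=W^\sigma\pi_i(t-u_i)s^2/\sigma$. The last inequality therefore says that, for every $\dot{\mathbf u}$,

$$\dot{\mathbf u}^{\top}\nabla^2_{\mathbf u}\varphi\;\dot{\mathbf u}\le\sum_i\frac{\partial\varphi}{\partial u_i}\left(\frac1{u_i}+\omega\right)\dot u_i^2.\tag{5}$$

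Now move along a straight line in $\boldsymbol\xi$. Since $\xi''/\xi'=1/u+\omega$, we have $\ddot u_i=-(1/u_i+\omega)\dot u_i^2$. The second derivative of $\varphi$ along this line is thus the left side of (5) minus the right side, which is nonpositive. ∎

## 4. Solving the Pricing Problem

### 4.1. Certifying Global Optimality

The condition in the next theorem can be checked at a stationary point without knowing $F^*$.

**Theorem 3.** *Let $\mathbf p\ge0$ be a stationary point of $F$. If $F(\mathbf p)\le z^*(\sigma)$, then $\mathbf p$ is globally optimal. This holds in particular if the no-purchase probability at $\mathbf p$ is at least $1/(1+z^*(\sigma))$.*

*Proof.* Put $z=F(\mathbf p)$. Then $\mathbf p$ is stationary for $\Phi_z$ and $\Phi_z(\mathbf p)=0$, so it suffices to show that $\mathbf p$ maximizes $\Phi_z$. By Lemma 1, $\mathbf p\in[\sigma Z,Z]^m$. By Appendix B, we may assume that all $\sigma_n<1$.

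Suppose that $p_i=Z$. Then (2) forces $M_n=Z$ in every nest containing $i$. These nests have no no-purchase weight, and all their products have markup $Z$. The products with markup $Z$ therefore form a separate block of $\Phi_z$. Within that block, (2) is positive at a smallest coordinate whenever that coordinate is below $Z$. So $(Z,\dots,Z)$ is the block's only stationary point, and it is the maximizer by Lemma 1.

In all remaining coordinates, $\xi'(u_i)>0$. The point is stationary in those $\xi_i$, and Theorem 2 shows that it is a maximizer.

Finally, let $q_0$ be the no-purchase probability. All markups are at most $1+z$, so $z\le(1-q_0)(1+z)$. This gives $1+z\le1/q_0$. ∎

**Table 1.** The boundary and the sufficient no-purchase probability, rounded conservatively.

| $\sigma$ | 0.2 | 0.25 | 0.3 | 0.4 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|---|
| $z^*(\sigma)$ | 0 | 0.47 | 1.09 | 3 | 6.46 | 29.3 | 358 |
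| $1/(1+z^*(\sigma))$ | 100% | 67.8% | 47.7% | 25% | 13.4% | 3.3% | 0.3% |

### 4.2. Bisection Method

Assume that $z^*(\sigma)>0$, and let $\epsilon>0$.

> *Step 1.* Set $\underline z=0$, $\overline z=z^*(\sigma)$ and $\widehat{\mathbf p}=\mathbf 1$.
>
> *Step 2.* Let $z=(\underline z+\overline z)/2$. Using the variables (3), find $\mathbf p\in[0,Z]^m$ with $\Phi_z(\mathbf p)\ge\max\Phi_z-\frac\epsilon2e^{-Z}G(\mathbf 0)$.
>
> *Step 3.* If $F(\mathbf p)\ge z-\epsilon/2$, set $\underline z=z$ and $\widehat{\mathbf p}=\mathbf p$. Otherwise set $\overline z=z$.
>
> *Step 4.* If $\overline z-\underline z\le\epsilon/2$, return $\widehat{\mathbf p}$. Otherwise go to Step 2.

**Theorem 4.** *Markups with $F(\widehat{\mathbf p})\ge\min\{F^*,z^*(\sigma)\}-\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* On $[0,Z]^m$ we have $G(\mathbf p)\ge e^{-Z}G(\mathbf 0)$. If $z\le F^*$, then $\max\Phi_z\ge0$, so Step 2 returns a point with $F(\mathbf p)\ge z-\epsilon/2$. The method therefore maintains $\overline z\ge\min\{F^*,z^*(\sigma)\}$ and $F(\widehat{\mathbf p})\ge\underline z-\epsilon/2$. This proves the guarantee.

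By Theorem 2, Step 2 maximizes a concave function over a box. After division by $ZG(\mathbf 0)$, its values lie in $[-1,1]$. It is Hölder continuous in $\boldsymbol\xi$ and can be evaluated to any accuracy in polynomial time, by inverting (3) with bisection. The ellipsoid method applied to its hypograph (Grötschel et al. 1988, Section 4.3) thus carries out Step 2 in polynomial time. There are $O(\log(1/\epsilon))$ rounds. Rounding errors in Step 3 are absorbed by tightening the tolerances by a constant factor. ∎

The same method handles bounds $\underline p_i\le p_i\le\overline p_i$ with $0\le\underline p_i\le1$. By (2), a maximizer still lies in $[0,Z]^m$, and (3) maps boxes to boxes.

## 5. Joint Assortment and Price Optimization

We now allow any profit level and any $b_i\in[1,\kappa]$. The seller also selects an assortment $S$ from a downward-closed family $\mathcal X$. Let $F(S,\mathbf p)$ be the profit when only the products in $S$ appear in the sums defining $W_n$ and $M_n$. The problem is

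$$\max_{S\in\mathcal X,\ \mathbf p\ge0}F(S,\mathbf p).\tag{Joint}$$

### 5.1. Performance Guarantee

**Theorem 5.** *Suppose that monotone submodular functions can be maximized over $\mathcal X$ within a factor $\beta$ in polynomial time. Then, for every fixed $\epsilon>0$, one can find in polynomial time an assortment and a constant markup that earn a fraction*

$$\frac{\beta-\epsilon}{1+\ln(\kappa/\sigma)}$$

*of the optimum of (Joint).*

Without constraints, $\beta=1$. Randomized algorithms achieve any $\beta<1-1/e$ with high probability for a matroid (Calinescu et al. 2011) and for a fixed number of knapsack constraints (Kulik et al. 2013). Matroids include cardinality and partition constraints.

*Proof.* Let $(S^*,\mathbf p^*)$ be optimal, with profit $z$. By Lemma 1, we may take its markups in $[a,\kappa a/\sigma]$, where $a=\sigma(1+z)$. Let $Q(S,\theta)$ be the purchase probability when $S$ is offered at the constant markup $\theta$.

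The CNL model is an additive random utility model whose noise does not depend on prices (McFadden 1978, Bierlaire 2006). A customer who buys a product with $p_i^*\ge\theta$ still prefers it to leaving at markup $\theta$. Integrating the tail of the markup paid gives

$$z\le aQ(S^*,a)+\int_a^{\kappa a/\sigma}Q(S^*,\theta)\,d\theta\le\Big(1+\ln\frac\kappa\sigma\Big)\max_{a\le\theta\le\kappa a/\sigma}\theta\,Q(S^*,\theta).$$

Put $V=\sum_nv_{0n}^{\sigma_n}$. We have $z\le\kappa\sum_{i,n}\alpha_{in}^{\sigma_n}/V$, and $Q$ is nonincreasing in $\theta$. Trying all $\theta$ on a geometric grid of polynomial size therefore loses an arbitrarily small fraction.

Fix $\theta$. For $q\in[0,1]$, define

$$\psi_q(S)=\sum_n\Big[(1-q)\big(W_n^{\sigma_n}-v_{0n}^{\sigma_n}\big)+v_{0n}^{\sigma_n}-v_{0n}W_n^{\sigma_n-1}\Big],$$

where the last term is zero if $v_{0n}=0$. Then $Q(S,\theta)\ge q$ if and only if $\psi_q(S)\ge qV$. Each summand is a nondecreasing concave function of $W_n$ and vanishes at $S=\emptyset$. Hence $\psi_q$ is monotone and submodular.

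If $q\le Q(S^*,\theta)$, the assumed algorithm returns $S$ with $\psi_q(S)\ge\beta qV$. Since $\psi_{\beta q}\ge\psi_q$, it follows that $Q(S,\theta)\ge\beta q$.

It remains to try $q$ on a geometric grid. Let $q_1$ be the largest purchase probability of a feasible single product. By the union bound, $Q(S^*,\theta)\le mq_1$. So it is enough to try that product and a grid on $[q_1,\min\{1,mq_1\}]$. ∎

### 5.2. A Matching Lower Bound

**Theorem 6.** *For every $\epsilon>0$ and every sufficiently small $\sigma$, it is NP-hard to find markups that earn a fraction $(1+\epsilon)/\ln(1/\sigma)$ of the optimum of (Price). This holds with all $b_i=1$ and all $\sigma_n=\sigma$.*

The proof is in Appendix A.2. Withdrawing a product is the limit of raising its markup, so the theorem also applies to (Joint). Thus, as $\sigma\to0$, no polynomial-time pricing method improves on the worst-case guarantee of a constant markup to leading order, unless P = NP.

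## 6. Conclusion

With a common price coefficient, CNL pricing is a convex problem up to the profit level $z^*(\sigma)$ and NP-hard at every higher positive level. Over all profit levels, the best approximation ratio is asymptotic to $1/\ln(1/\sigma)$ as $\sigma\to0$. Matroid or knapsack constraints on the assortment cost at most a further factor arbitrarily close to $1-1/e$. We have not determined the exact ratio for each fixed $\sigma$, or whether that further factor is necessary as $\sigma\to0$.

## Appendix A. Missing Proofs

### A.1. Proof of Theorem 1

Fix $\sigma$ and $z$. Put $Z=1+z>4/(k-1)^2$ and $I=[\sigma Z,Z]$. By Lemma 1, $\Phi_z$ is maximized with all markups in $I$. We continue to write $p=Z-su$, so that $u\in[0,Z]$. The identities (4) hold for every $z$.

We will construct a product with two optimal markups, couple such products so that they prefer different markups, and encode maximum cut.

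**Step 1: Realizable functions.** Call a continuous function $f$ on $I^d$ *realizable* if it is a uniform limit of functions of the form

$$\text{constant}+\max_{\text{auxiliary markups in }I}\Phi_z .$$

Here $\Phi_z$ comes from finitely many nests on $d$ designated products and some auxiliary products. Each nest has dissimilarity $\sigma$, rational weights, and at most two alternatives.

Realizable functions are closed under sums, uniform limits and maximization over a variable. They are also closed under multiplication by $\lambda>0$, which amounts to multiplying all weights by $\lambda^{1/\sigma}$.

A nest with a single product gives $(p-z)e^{-p}$, whose only maximizer is $Z$. Adding a large multiple of it fixes an auxiliary markup at $Z$ in the limit. The no-purchase option acts as an alternative with markup $0$. Hence, for $c\in\{0,Z\}$ and $\alpha>0$, the function

$$\varphi_{\alpha,c}(p)=(1+x)^{-s}\big(x(p-z)+c-z\big),\qquad x=\alpha e^{-p/\sigma},$$

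is realizable. So is

$$g_c(p)=\lim_{\alpha\to0}\frac{\varphi_{\alpha,c}(p)-(c-z)}{\alpha}=(p-\sigma z-sc)e^{-p/\sigma}.$$

Taking convex combinations, $g_c$ is realizable for all $c\in[0,Z]$. It increases strictly up to $\sigma Z+sc$ and then decreases strictly. In particular, $g_0$ decreases on $I$ and $g_Z$ increases on $I$.

**Step 2: A product with two optimal markups.** Let $\varphi=\varphi_{\alpha,Z}$ and $\theta=sx/(1+x)$. By (2), in the interior of $I$,

$$\Theta:=\frac{\varphi'(p)}{-g_0'(p)}=\frac{\alpha(1+x)^{-s}\,u\,(1-\theta)}{Z-u}>0.$$

Since $d\ln x/du=s/\sigma$,

$$\frac{d\ln\Theta}{du}=\frac1u+\frac1{Z-u}-\frac{\theta(k^2-1-k^2\theta)}{1-\theta}.$$

Let $p_0$ correspond to $u=Z/2$. Choose $\alpha$ so that $\theta=1-1/k$ at $p_0$, which is possible because $1/k>\sigma$. At $p_0$ the last expression equals $4/Z-(k-1)^2<0$. Thus $\Theta$ has a positive derivative in $p$ at $p_0$.

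Consider the path of realizable functions that runs linearly from $g_0$ to $\varphi$, and then linearly from $\varphi$ to $g_Z$. No function on this path is maximized at $p_0$:

- On the first segment, the derivative is $(-g_0')\big(\tau\Theta-(1-\tau)\big)$ for some $\tau\in[0,1]$. If it vanishes at $p_0$, the second derivative there is positive.
- On the second segment, the derivative at $p_0$ is positive.

The path parameters with a maximizer below $p_0$ form a closed nonempty set, and so do those with a maximizer above $p_0$. These sets cover the path, so they intersect. Some realizable $f$ therefore has maximizers on both sides of $p_0$.

Let $p_-<p_0<p_+$ be the nearest maximizers of $f$ on the two sides. Choose $c\in[0,Z]$ with $g_c(p_-)=g_c(p_+)$. Then $g_c$ is strictly smaller at every other maximizer of $f$. We claim that for all $\ell,\eta>0$ there is a realizable $V$ with

$$V(p_\pm)=0,\qquad V(p)+3\ell\,\mathrm{dist}(p,\{p_-,p_+\})\le\eta\quad\text{on }I.\tag{6}$$

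Take $V=\Lambda_1(f-f(p_-))+\Lambda_2(g_c-g_c(p_-))$. By compactness, a large $\Lambda_2$ makes the inequality strict on the maximizers of $f$, and hence on a neighborhood of them. A large $\Lambda_1$ then gives it everywhere else.

**Step 3: A coupling that prefers different markups.** Consider a nest with two products $i$ and $j$. By (4), its mixed partial derivative has the sign of $h_i+h_j$. As the share of $i$ tends to one, $t\to su_i$ and

$$h_i+h_j\to2\Big(1+\frac s\sigma(u_j-su_i)\Big).$$

This limit is positive if $u_j=Z$ or $u_i=0$. It is negative if $u_i=Z$ and $u_j=0$, because

$$\frac{s^2Z}\sigma>\frac{4s^2}{\sigma(k-1)^2}=\frac{2(k+1)^2}{k^2+1}>1.$$

Form a chain of four products with objective

$$H(\mathbf p)=\varphi_1(p_1,p_2)+\varphi_2(p_2,p_3)+\varphi_3(p_3,p_4)+\Lambda g_0(p_2)+\Lambda g_Z(p_3).$$

Each $\varphi_j$ is a nest whose first product has share close to one throughout $I^2$. When $p_2$ lies in a small interval at $\sigma Z$ and $p_3$ in a small interval at $Z$, the three mixed partial derivatives have signs $+,-,+$. Choose $\Lambda$ so large that, for all $p_1,p_4$, every maximizing pair $(p_2,p_3)$ lies in these intervals.

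The function $J(p_1,p_4)=\max_{p_2,p_3\in I}H$ is realizable and Lipschitz. We claim that

$$J(p_+,p_-)+J(p_-,p_+)>J(p_+,p_+)+J(p_-,p_-).\tag{7}$$

By (2) and the shape of $g_c$, each partial derivative of $H$ is nonnegative at the left end of $I$ and nonpositive at the right end. So the derivatives in $p_2$ and $p_3$ vanish at every maximizing pair.

Reverse the signs of coordinates 3 and 4, so that all three mixed partial derivatives are positive. Let $\mathbf a$ attain $J(p_+,p_+)$ and let $\mathbf a'$ attain $J(p_-,p_-)$. Then $a_1>a_1'$ and $a_4<a_4'$. Let $j$ be the first index with $a_j\le a_j'$, and exchange the coordinates $j,\dots,4$ of the two vectors. The resulting vectors are feasible for the two terms on the left of (7).

In the sum of the two objective values, only the terms $\varphi_{j-1}$ change. If $a_j<a_j'$, the sum increases strictly. If $a_j=a_j'$, the sum is unchanged and $j\in\{2,3\}$. In that case $\partial_jH$ at $(a_1,\dots,a_{j-1},a_j',\dots,a_4')$ exceeds $\partial_jH(\mathbf a')=0$, so this vector can be improved. Both cases give (7).

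Now start from $J(p,p')+J(p',p)$. Add a nonnegative multiple of $g(p)+g(p')$, with $g=g_0$ or $g=g_Z$, so that the values at $(p_-,p_-)$ and $(p_+,p_+)$ agree. After shifting and scaling, (7) gives a realizable Lipschitz function $E$ with

$$E(p_-,p_-)=E(p_+,p_+)=0,\qquad E(p_-,p_+)=E(p_+,p_-)=1.$$

**Step 4: The reduction.** There is a constant $c_0>0$ for which the following is NP-hard (Berman and Karpinski 1999). Given a graph with $\nu$ vertices and maximum degree three, and a number $K$, decide whether its maximum cut $\mathrm{MC}$ is at least $K+c_0\nu$ or at most $K$.

Let $\ell$ be a Lipschitz constant of $E$ in each argument. Put $\eta=c_0/40$ and take $V$ from (6). Rounding each markup to the nearer of $p_\pm$ shows that

$$\mathrm{MC}\le\max_{\mathbf p\in I^\nu}\Big\{\sum_{\text{vertices }i}V(p_i)+\sum_{\text{edges }ij}E(p_i,p_j)\Big\}\le\mathrm{MC}+\eta\nu.$$

Replace each term by a fixed finite family of nests that realizes it within $\eta$, using new auxiliary products each time. Then $\max\Phi_z$ is within $4\eta\nu$ of $\mathrm{MC}+C$, for a known $C=O(\nu)$.

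A nest containing only a unit no-purchase weight adds $-z$ to $\max\Phi_z$. A nest containing only a new product of unit weight adds $e^{-Z}$. Add $O(\nu)$ nests of these kinds, including at least one of the first kind, to shift the value by $-(C+K+c_0\nu/2)$ up to an error $\eta\nu$.

For large $\nu$, we now have $\max\Phi_z\ge c_0\nu/3$ in the first case and $\max\Phi_z\le-c_0\nu/3$ in the second. Since $F-z=\Phi_z/G$ and $G\le G(\mathbf 0)=O(\nu)$, the theorem follows. ∎

### A.2. Proof of Theorem 6

We use the standard hardness of label cover (Raz 1998; see Feige 1998 for regularity). An instance is a biregular bipartite graph on vertex sets $A$ and $B$, with a map $\mathrm{pr}_{ab}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies edge $ab$ if the label of $a$ is mapped to the label of $b$. For each $\eta>0$, with alphabets of size $\eta^{-O(1)}$, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

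**Lemma 3.** *Let $1/\delta$ be a sufficiently large integer. Consider a finite set partitioned into groups, together with a list of subsets called tests. All groups and tests have size at most $\exp(\delta^{-4})$. It is NP-hard to distinguish the following cases.*

- *YES: Some set with one element from each group meets at most a fraction $\delta$ of the tests.*
- *NO: Every set that meets at least a fraction $\delta$ of the groups meets at least a fraction $1-\delta$ of the tests.*

*Proof.* Take $\eta=\delta^4/128$ and $D=16/\delta^3$. For each $\mathbf a\in A^D$, create the group $\{(\mathbf a,\mathbf l):\mathbf l\in\Sigma^D\}$. Generate a test as follows.

1. Choose $i\in[D]$ and $b\in B$ uniformly.
2. Choose $C\subseteq\Sigma'$ by including each label independently with probability $\delta$.
3. Draw $D$ groups independently. In each, $a_i$ is a uniform neighbor of $b$, and the other coordinates are independent and uniform in $A$.

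The test consists of the elements $(\mathbf a,\mathbf l)$ of the drawn groups with $\mathrm{pr}_{a_ib}(l_i)\in C$. The experiment can be written with polynomially many equally likely outcomes, and we list them all. The size bounds hold for small $\delta$.

Given a satisfying labeling, select in each group the labels of its coordinates. This set meets a test only if the label of $b$ lies in $C$, which has probability $\delta$.

Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Consider a set that meets at least a fraction $\delta$ of the groups, and keep one element from each group that it meets. Given $(i,b)$, let $P_c$ be the probability that one drawn group has a kept element with $\mathrm{pr}_{a_ib}(l_i)=c$. Put $P=\sum_cP_c$. We bound four failure probabilities by $\delta/4$ each.

(i) Let $\chi(\mathbf a)$ indicate that group $\mathbf a$ is met. For uniform $\mathbf a$, orthogonality gives $\sum_i\mathrm{Var}(\mathbb E[\chi\mid a_i])\le1$. By biregularity and Jensen's inequality, $P$ has mean at least $\delta$ and variance at most $1/D$. So $\Pr[P<\delta/2]\le\delta/4$.

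(ii) Fix $i$, and label each $b$ with a maximizer of $P_c$. Fixing the other $D-1$ coordinates turns the kept elements into a partial labeling of $A$. Averaging gives $\mathbb E\max_cP_c\le\eta$. So $\Pr[\max_cP_c>\delta^3/32]\le\delta/4$.

(iii) Suppose that neither event occurs. Over the choice of $C$, the sum $X=\sum_{c\in C}P_c$ has mean $\delta P$ and variance at most $\delta P\cdot\delta^3/32$. By Chebyshev's inequality, $\Pr[X<\delta P/2]\le\delta/4$.

(iv) Otherwise $X\ge\delta^2/4$. The test then misses the set with probability at most $e^{-D\delta^2/4}\le\delta/4$. ∎

**Construction.** Let $L=\ln(1/\sigma)$ and $\delta=1/\lceil L^2\rceil$. All asymptotics are for $\sigma\to0$. Define valuations

$$w_j=\sigma\delta^{-7}(1+\delta)^{j-1},\qquad j\in[J],$$

where $J$ is the largest index with $w_J\le\delta$. Define masses $\lambda_j=1/w_j-1/w_{j+1}$ for $j<J$, and $\lambda_J=1/w_J$. Then

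$$\sum_{j\ge j_0}\lambda_j=\frac1{w_{j_0}}\quad\text{for all }j_0\in[J],\qquad\sum_j\lambda_jw_j=(1-o(1))L.\tag{8}$$

Take an instance from Lemma 3. Create a product $(j,e)$ for every class $j\in[J]$ and element $e$. For every class $j$, group $\Gamma$ and test $T$, create a nest with the products

$$(\{j\}\times\Gamma)\ \cup\ ([j-1]\times T).$$

Give it no-purchase weight 1 and product weights $e^{w_j/\sigma}$. Its contribution to the numerator of $F$ is

$$r=(1+x)^{\sigma-1}\sum_ip_ie^{(w_j-p_i)/\sigma},\qquad x=\sum_ie^{(w_j-p_i)/\sigma}.$$

Now multiply all its weights by $\lambda_j^{1/\sigma}$, so that it contributes $\lambda_jr$. These weights depend only on $\sigma$ and can be rounded to rationals with negligible relative error.

Finally, add a nest without products, with a weight so large that $G$ varies by at most a factor $1+\delta$ over $\mathbf p\ge0$. Up to this factor, $F$ is proportional to

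$$\mathcal R(\mathbf p)=\mathbb E_{\Gamma,T}\sum_j\lambda_j\,r_{j,\Gamma,T}(\mathbf p).$$

**Bounds for one nest.** Each nest has at most $K$ products, where $\ln(K+1)\le\delta^{-5}$. Hence $(1+x)^\sigma\le(K+1)^\sigma e^{w_j}\le e^{2\delta}$.

Let $p_{\min}$ be the smallest markup in the nest, and let $\widetilde\pi_i$ be the share of product $i$ among its products. Since $p_i-p_{\min}\le\sigma\ln(1/\widetilde\pi_i)$, the average markup is at most $p_{\min}+\sigma\ln K$. Therefore

$$r\le e^{2\delta}(p_{\min}+\delta w_1).\tag{9}$$

The function $pe^{-p/\sigma}$ decreases for $p\ge\sigma$, and $\delta w_j/\sigma\ge\delta^{-6}$. Thus

$$p_{\min}>(1+\delta)w_j\quad\Longrightarrow\quad r\le2Kw_je^{-\delta w_j/\sigma}\le\delta w_j.\tag{10}$$

Together, (9) and (10) show that $r\le(1+O(\delta))w_j$ for all markups.

**YES case.** For each element $e$ of the set in Lemma 3, give $(j,e)$ the markup $(1-\delta)w_j$. Let all other markups tend to infinity. If $T$ misses the set, the nest $(j,\Gamma,T)$ retains exactly one product, and $x\ge1/\delta$. So $r\ge(1-\delta)^2w_j$. By (8), $\sup\mathcal R\ge(1-o(1))L$.

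**NO case.** Fix $\mathbf p\ge0$. Call a product *affordable for class $j$* if its markup is at most $(1+\delta)w_j$. Let $S_j$ be the set of elements $e$ such that $(j,e)$ is affordable for class $j$. Let $j^*$ be the first class for which $S_j$ meets at least a fraction $\delta$ of the groups, with $j^*=J+1$ if there is none.

Call a test *good* if $j^*=J+1$ or the test meets $S_{j^*}$. At most a fraction $\delta$ of the tests are not good, and these contribute $O(\delta L)$ to $\mathcal R$.

Fix a good test $T$. Let $j_0$ be the smaller of $j^*$ and the first class $j$, if any, for which $[j-1]\times T$ contains a product affordable for $j$.

- For $j<j_0$, the bound (10) applies to all but a fraction $\delta$ of the groups. These classes contribute $O(\delta L)$ in total.
- For $j=j_0$, the general bound gives $r\le(1+O(\delta))w_{j_0}$.
- For $j>j_0$, the set $[j-1]\times T$ contains a product with markup at most $(1+\delta)w_{j_0}$. By (9), again $r\le(1+O(\delta))w_{j_0}$.

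By (8), the classes $j\ge j_0$ contribute at most $1+O(\delta)$. Hence $\mathcal R(\mathbf p)\le1+O(\delta L)=1+o(1)$.

The optimal profits in the two cases are therefore separated by a factor $(1-o(1))L$. For small $\sigma$, an algorithm with ratio $(1+\epsilon)/L$ would distinguish them. ∎

## Appendix B. General Dissimilarity Parameters

A nest with $\sigma_n=1$ can be split into one nest per alternative without changing the model. A nest with one alternative can be given dissimilarity $\sigma$ by changing its weight.

For $\sigma<\sigma_n<1$, we use the classical stable-variable representation of nested extreme value models (see Cardell 1997). Put $\theta=\sigma/\sigma_n\in(\sigma,1)$. Let $X_0,\dots,X_m$ be independent positive random variables with $\mathbb Ee^{-\lambda X_i}=e^{-\lambda^\theta}$.

For $a_i\ge0$, the sum $\sum_ia_i^{1/\theta}X_i$ has the same law as $(\sum_ia_i)^{1/\theta}X_0$. Also, $\mathbb EX_0^\sigma<\infty$ because $\sigma<\theta$. Therefore

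$$W_n^{\sigma_n}=\frac1{\mathbb EX_0^\sigma}\,\mathbb E\Big(v_{0n}^{1/\theta}X_0+\sum_i\alpha_{in}^{1/\theta}X_ie^{-p_i/\sigma}\Big)^{\sigma}.$$

The contribution of a nest to $\Phi_z$ is obtained from $W_n^{\sigma_n}$ by the linear operator $-\sum_ip_i\,\partial/\partial p_i-z$. Each partial derivative of the integrand is bounded in absolute value by the integrand, so this operator commutes with the expectation. The contribution is thus a nonnegative mixture of contributions of nests with dissimilarity $\sigma$, as required in Theorem 2. ∎
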